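# Separate and Joint Uniformity in the Strong Law for Sample Kernel-Weighted Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random error of a kernel estimator can have the usual almost sure order $(nh)^{-1/2}(\log n)^{1/2}$ uniformly in the location $x$, and uniformly in the bandwidth $h$, without having it uniformly in the pair. We construct continuous, compactly supported kernels whose translates have polynomial covering numbers, as do their dilates, but whose maximal error over $(x,h)$ tends to zero arbitrarily slowly. With a bounded Borel kernel it need not tend to zero. Among compactly supported kernels with these two covering properties, a modulus of continuity $O((\log\log 1/\delta)^{-a})$ guarantees the usual order if and only if $a\geqslant 1/2$. For $0<a<1/2$ the worst order is $(nh)^{-a}$, up to a logarithmic factor. Throughout, the design density is bounded and the bandwidths lie between powers $n^\gamma$ with $-1<\gamma<0$.

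## 1 Introduction

Given i.i.d. copies $(X_i,Y_i)$ of a pair $(X,Y)$, put $Z=g(X,Y)$, $Z_i=g(X_i,Y_i)$ and

$$D_n^L(x,h)=\frac1{nh}\sum_{i=1}^n L\big(\tfrac{X_i-x}{h}\big)Z_i-\frac1h\,E\,L\big(\tfrac{X-x}{h}\big)Z .$$

Schulman and Ruppert (1998) show that $D_n^L$ has almost sure order $(nh)^{-1/2}(\log n)^{1/2}$, uniformly in $x$ and $h$ together. We call this the *joint law*. Their $L$ has bounded variation, which serves to bound the covering numbers of the two-parameter class $\{L(\frac{\cdot-x}{h})\}$. Einmahl and Mason (2005) take a polynomial covering or bracketing bound for this class as their hypothesis. Giné and Nickl (2009) verify the covering bound for kernels of finite $p$-variation.

Uniformity in $x$ alone requires such a bound only for the translates of $L$, and uniformity in $h$ alone requires it only for the dilates. We determine how much of the joint law follows from these two one-parameter bounds. Kernels are compactly supported, and the assumptions on the data and bandwidths are those of Schulman and Ruppert.

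- If $L$ also has modulus of continuity $O((\log\log1/\delta)^{-a})$, the joint law holds when $a\geqslant1/2$, and the error is $O((nh)^{-a})$ when $0<a<1/2$ (Proposition 1). This covers kernels whose two-parameter class has no polynomial covering bound.
- For each $0<a<1/2$, some such kernel has error at least $(nh)^{-a}(\log n)^{-1/2}$ infinitely often. With continuity alone, the error can exceed any prescribed function of $nh$ tending to zero, for all large $n$ (Proposition 2).
- Without continuity, the error can stay bounded away from zero (Proposition 3).

The lower bounds take $g\equiv1$. They hold near any point around which the density is bounded away from zero, and they use only bandwidths $h_n(1+o(1))$, for a given $h_n=c_0n^\gamma$. We know of no earlier example that separates the joint law from the two one-parameter laws.

Section 2 collects the empirical process results we need. Section 3 proves the upper bound, and Section 4 constructs the examples.

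## 2 Covering numbers and uniform strong laws

We use the terminology of Schulman and Ruppert (1998). Our classes are jointly Borel in the argument and a Euclidean parameter, so they are permissible in the sense of Pollard (1984).

**Definition 1.** Let $\mathcal N(\epsilon,\mathcal F)$ be the supremum, over probability measures $Q$, of the least number of $L^1(Q)$ balls of radius $\epsilon$ that cover $\mathcal F$. A uniformly bounded class is *well-covered* if $\mathcal N(\epsilon,\mathcal F)\leqslant A\epsilon^{-W}$ for some $A,W>0$ and all $0<\epsilon<1$.

**Definition 2.** The *location class* of $L$ is $\{L(\cdot-t):t\in\mathbb R\}$. Its *scale class* is $\{L(\cdot/h):h>0\}$, and its *location-scale class* is $\{L(\frac{\cdot-t}{h}):t\in\mathbb R,h>0\}$. We call $L$ *separately well-covered* if the first two classes are well-covered.

A class of sets has *polynomial discrimination* if the number of subsets it cuts from any $\nu$ points is bounded by a polynomial in $\nu$. The *graph* of $f\geqslant0$ is $\{(z,y):0\leqslant y\leqslant f(z)\}$.

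**Lemma 1 (Pollard (1984), II.25; Nolan and Pollard (1987), Lemma 22; Schulman and Ruppert (1998), Lemmas 1 and 4).**

*(a) A uniformly bounded class whose graphs have polynomial discrimination is well-covered.*

*(b) The sums, and the products, of members of two well-covered classes form a well-covered class.*

*(c) If $L$ has compact support and total variation at most $V$, where $V\geqslant1$, then its location-scale class has covering numbers at most $A_0(V/\epsilon)^{W_0}$. The constants $A_0,W_0$ are absolute.*

Hence, if $K$ is supported on $[-1,1]$ and separately well-covered, so are the weights $K(u)^ru^s$ and $|K(u)|^r|u|^s$, for integers $r\geqslant1$ and $s\geqslant0$. If $K$ has modulus of continuity $\omega$, these weights have modulus $O(\omega(\delta)+\delta)$. We may therefore work with a single function $L$.

Write $E_n$ for empirical expectation. The following standard inequality combines the expectation bound of Giné and Guillou (2002, Theorem 2.1), used with $\max(\sigma,Un^{-1/2})$ in place of $\sigma$, with the concentration inequality of Talagrand (1996).

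**Theorem 1 (Talagrand (1996); Giné and Guillou (2002)).** *Let $n\geqslant2$, and let $\mathcal F$ be a pointwise measurable class with $|f|\leqslant U$ and $Ef^2\leqslant\sigma^2$ for all $f\in\mathcal F$. Suppose $\mathcal N(\epsilon U,\mathcal F)\leqslant(n/\epsilon)^W$ for $0<\epsilon<1$. Then with probability at least $1-n^{-3}$,*
$$\sup_{f\in\mathcal F}n|E_nf-Ef|\leqslant C_W\big(\sigma\sqrt{n\log n}+U\log n\big),$$
*where $C_W$ depends only on $W$.*

Let $\mathcal H_n=[\underline\alpha n^{\underline\gamma},\overline\alpha n^{\overline\gamma}]$, with $\underline\alpha,\overline\alpha>0$ and $-1<\underline\gamma\leqslant\overline\gamma<0$. We assume the following throughout.

**(A1)** $X$ has a bounded density $f_X$.

**(A2)** $E(Z^2\mid X=\cdot)$ is bounded, and $P(|Z|\geqslant z)=O(z^{-\alpha})$ for some $\alpha>2/(1+\underline\gamma)$.

The symbols $O_U$ and $o_U$ denote orders as $n\to\infty$ that are uniform in $x\in\mathbb R$ and $h\in\mathcal H_n$. Positive constants $C,c$ may change from line to line. Fix $b$ with $1/\alpha<b<(1+\underline\gamma)/2$.

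**Lemma 2.** *(a) With probability 1, $\max_{i\leqslant n}|Z_i|\leqslant n^b$ for large $n$, and*
$$\sum_{i\leqslant n}(1+Z_i^2)1\{|X_i-x|\leqslant2h\}=O_U(nh).$$

*(b) Let the nonrandom functions $L_n$ be continuous, uniformly bounded and supported on $[-2,2]$. Let $\Theta_n\subset\mathbb R\times\mathcal H_n$ be nonrandom. Suppose that for some $W$ and all large $n$, the class $\{L_n(\frac{\cdot-x}h):(x,h)\in\Theta_n\}$ has covering numbers at most $(n/\epsilon)^W$. Then with probability 1, for large $n$,*
$$|D_n^{L_n}(x,h)|\leqslant C(nh)^{-1/2}(\log n)^{1/2}\quad\text{for all }(x,h)\in\Theta_n .$$

*Proof.* The bound on the maximum follows from $\sum_nP(|Z|>n^b)<\infty$. Also $nE|Z|1\{|Z|>n^b\}=O(n^{1+b-\alpha b})=O(n^b)$. Since $n^b\log n=o_U(\sqrt{nh})$, we may replace $Z$ by $Z1\{|Z|\leqslant n^b\}$ in the remaining claims.

Split $\mathcal H_n$ into $O(\log n)$ intervals whose endpoints have ratio at most 2, and apply Theorem 1 to each. For (b), take $U=Cn^b$ and $\sigma^2=Ch$. For (a), use indicators of intervals multiplied by $1+Z^2$, with $U=2n^{2b}$ and $\sigma^2=Cn^{2b}h$. The sum in (a) then has mean $O_U(nh)$ and deviation $o_U(nh)$. The exceptional probabilities are summable. ∎

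An affine change of variable leaves $\mathcal N$ unchanged. So by Lemma 2(b), a continuous, separately well-covered $L$ supported on $[-1,1]$ satisfies the two *separate laws*: for all nonrandom sequences $h_n\in\mathcal H_n$ and $x_n\in\mathbb R$, with probability 1,

$$\sup_{x\in\mathbb R}\sqrt{\frac{nh_n}{\log n}}\,|D_n^L(x,h_n)|=O(1),\qquad \sup_{h\in\mathcal H_n}\sqrt{\frac{nh}{\log n}}\,|D_n^L(x_n,h)|=O(1).\tag{2.1}$$

## 3 Kernels That Satisfy the Joint Law

In this section $L$ is continuous, supported on $[-1,1]$ and separately well-covered, and $\omega(\delta)=\sup_{|u-v|\leqslant\delta}|L(u)-L(v)|$. We show that $L$ is smooth in mean square (Lemma 3). It follows that the roughness of $L$ at any one fine scale affects only a bounded number of observations (Lemma 4). Summing over scales gives Proposition 1.

**Lemma 3.** *For some $\beta\in(0,1]$, we have $\|L(\cdot-t)-L\|_2^2\leqslant C|t|^\beta$ whenever $|t|\leqslant1$.*

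*Proof.* Let $A,W$ serve for both classes, let $0<\epsilon<1$, and take $Q$ uniform on $[-2,2]$. Some ball of radius $\epsilon$ contains $L(\cdot-t)$ for a closed set of $t\in[0,1]$ of Lebesgue measure at least $\epsilon^W/A$. Subtracting one element of this set gives a set $S_1$ with
$$|S_1|\geqslant\epsilon^W/A,\qquad \|L(\cdot-t)-L\|_1\leqslant8\epsilon\quad(t\in S_1).$$
Treating the dilates with $h\in[1,2]$ in the same way, and dividing by one element, gives $S_2\subset[\frac12,2]$ with
$$|S_2|\geqslant\epsilon^W/(2A),\qquad\|L(\cdot/s)-L\|_1\leqslant8\epsilon\quad(s\in S_2).$$
For $t\in S_1$ and $s\in S_2$, pass from $L(\cdot-st)$ to $L(\cdot/s-t)$, then to $L(\cdot/s)$, and then to $L$. This shows that $\|L(\cdot-st)-L\|_1\leqslant32\epsilon$. Since $L$ is bounded, Plancherel's theorem gives
$$\int(1-\cos2\pi\xi st)\,|\hat L(\xi)|^2\,d\xi\leqslant C\epsilon.\tag{3.1}$$

We now use a classical bilinear estimate, familiar from sum-product arguments. By the Cauchy–Schwarz inequality and Plancherel's theorem,
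$$\Big|\int_{S_2}\int_{S_1}e^{2\pi i\xi st}\,dt\,ds\Big|\leqslant\big(|S_1||S_2|/|\xi|\big)^{1/2}.$$
So the average of $\cos2\pi\xi st$ over $S_1\times S_2$ is at most $1/2$ when $|\xi|\geqslant8A^2\epsilon^{-2W}$. Averaging (3.1) and varying $\epsilon$ yields $\int_{|\xi|>R}|\hat L|^2\leqslant CR^{-1/(2W)}$ for all $R\geqslant1$. Therefore
$$\|L(\cdot-t)-L\|_2^2\leqslant C\big(R^2t^2+R^{-1/(2W)}\big).$$
Take $R=|t|^{-1/2}$. ∎

For $j\geqslant1$ put $\rho_j=\exp(-2^j)$ and $\omega_j=\omega(\rho_j)$. Let $L_j(u)$ be the average of $L$ over $[u-\rho_j,u+\rho_j]$. Then $L_j$ is supported on $[-2,2]$, has Lipschitz constant at most $C/\rho_j$, and satisfies
$$\|L-L_j\|_\infty\leqslant\omega_j,\qquad\|L-L_j\|_2^2\leqslant C\rho_j^\beta.\tag{3.2}$$
Define $U_j=\{u:|L_{j+1}(u)-L_j(u)|>\rho_j^{\beta/4}\}$. Let $j_n$ be the least $j$ with $\rho_j\leqslant n^{-16/\beta}$. For large $n$ we have $\rho_{j_n}>n^{-32/\beta}$.

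**Lemma 4.** *Let $R=\lceil36/\beta\rceil$. With probability 1, the following holds for large $n$. For all $j\geqslant j_n$, $x\in\mathbb R$ and $h\in\mathcal H_n$, at most $R$ indices $i\leqslant n$ satisfy $(X_i-x)/h\in U_j$.*

*Proof.* Let $U_j'$ be the closed $\rho_j^3$-neighborhood of $U_j$. The Lipschitz constant of $L_{j+1}-L_j$ is at most $C\rho_j^{-2}$. So for large $j$ we have $|L_{j+1}-L_j|>\rho_j^{\beta/4}/2$ on $U_j'$, and (3.2) gives $|U_j'|\leqslant C\rho_j^{\beta/2}$.

Take $n$ so large that $\mathcal H_n\subset[1/n,1/2]$. Suppose that $R+1$ indices satisfy the condition, and let $i_0$ be one of them. Then $|x-X_{i_0}|\leqslant1$. Round $x-X_{i_0}$ and $h$ upward to multiples of $\rho_j^4$, obtaining $x'-X_{i_0}$ and $h'$. Each of the $R+1$ values $(X_i-x)/h$ changes by at most $3n\rho_j^4\leqslant\rho_j^3$. The other $R$ observations therefore lie in $x'+h'U_j'$.

Condition on $X_{i_0}$, and sum over the indices and the $O(\rho_j^{-8})$ rounded values. Since $n\leqslant\rho_j^{-\beta/16}$, the probability of failure at $j$ is at most
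$$Cn^{R+1}\rho_j^{-8}\rho_j^{R\beta/2}\leqslant C\rho_j^{R\beta/4-8}\leqslant C\rho_j .$$
The sum over $j\geqslant j_n$ is $O(n^{-16})$, so the Borel–Cantelli lemma applies. ∎

**Proposition 1.** *Assume (A1) and (A2). Let $L$ be continuous, supported on $[-1,1]$ and separately well-covered, with modulus of continuity $\omega$. Then with probability 1,*
$$D_n^L(x,h)=O_U\bigg((nh)^{-1/2}\Big[\log n+\sum_{1\leqslant j\leqslant nh}\omega\big(e^{-2^j}\big)^2\Big]^{1/2}\bigg).$$
*In particular, suppose $\omega(\delta)=O((\log\log1/\delta)^{-a})$. Then the order is $O_U((nh)^{-1/2}(\log n)^{1/2})$ if $a\geqslant1/2$, and $O_U((nh)^{-a})$ if $0<a<1/2$.*

*Proof.* Write $L=L_{j_n}+G_n$.

(a) The smooth part. The total variation of $L_{j_n}$ is $O(n^{32/\beta})$. By Lemmas 1(c) and 2(b), its contribution is $O_U((nh)^{-1/2}(\log n)^{1/2})$.

(b) The mean of the rough part. By (A1), (A2) and (3.2),
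$$h^{-1}E\big|G_n(\tfrac{X-x}h)Z\big|\leqslant C\|G_n\|_1\leqslant Cn^{-8}.$$

(c) The sample sum of the rough part. Let $j(u)$ be the first $j\geqslant j_n$ with $u\in U_j$. If there is none, set $j(u)=\infty$, with $\omega_\infty=0$. Telescoping from $j_n$ to $j(u)$ gives
$$|G_n(u)|\leqslant\sum_{j\geqslant j_n}\rho_j^{\beta/4}+\omega_{j(u)}\leqslant Cn^{-4}+\omega_{j(u)}.$$
Put $u_i=(X_i-x)/h$, and let $\nu$ be the number of $i\leqslant n$ with $|u_i|\leqslant2$. By Lemma 4, each finite value of $j(u_i)$ occurs at most $R$ times. The $\omega_j$ are nonincreasing, and $\nu=O_U(nh)$ by Lemma 2(a). Hence
$$\sum_{i\leqslant n}G_n(u_i)^2\leqslant C+2R\sum_{j\leqslant\nu}\omega_j^2=O_U\Big(1+\sum_{j\leqslant nh}\omega_j^2\Big).$$
Lemma 2(a) also gives $\sum_{|u_i|\leqslant2}Z_i^2=O_U(nh)$. The Cauchy–Schwarz inequality now gives the stated bound for $(nh)^{-1}\sum_iG_n(u_i)Z_i$.

The special cases follow from $\omega_j=O(j^{-a})$. ∎

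Since $\omega_j\to0$, the bound is always $o_U(1)$. This agrees with classical consistency results (Devroye and Wagner, 1980).

## 4 Kernels That Violate the Joint Law

Our continuous kernels are sums of narrow tents, arranged in levels. The position of each tent is encoded in the residues of $u$ and $\log u$ modulo a small number. The difference or ratio of two points under different tents then identifies the wider tent, which keeps the location class and the scale class small (Lemma 8). With both parameters available, we can instead hold one observation under a tent and adjust the residues of all the others (Lemma 7). Repeating this places many observations under tents at once (Lemma 9).

The device of excluding repeated differences by congruence conditions at rapidly decreasing scales is due to Keleti (1998). The quadratic codes below are of the kind used by Erdős and Turán (1941).

We begin with a quantitative form of Kronecker's theorem. Such results are well known (Gonek and Montgomery, 2016), but we need a measure bound as well. Let $\langle z\rangle$ denote the distance from $z$ to the nearest integer.

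**Lemma 5.** *Let $\theta,y\in\mathbb R^\ell$ and $0<\epsilon<1/2$, and let $H\geqslant\ell/\epsilon^2$ be an integer. Suppose $|a\cdot\theta|\geqslant\kappa>0$ for all $a\in\mathbb Z^\ell$ with $0<\max|a_i|\leqslant H$. If $\kappa R\geqslant H^{\ell+1}$, then $\max_i\langle r\theta_i-y_i\rangle<\epsilon$ for a proportion at least $H^{-\ell}/2$ of the $r\in[0,R]$.*

*Proof.* (After Bohr and Jessen (1932)) Let $F(z)=\sum_{|k|<H}(1-|k|/H)e^{2\pi ikz}$ be the Fejér kernel, so that $0\leqslant F\leqslant H$. Put
$$G(z)=\Big(4\epsilon^2-\sum_i\sin^2\pi z_i\Big)\prod_iF(z_i).$$
This trigonometric polynomial has degree at most $H$ in each variable. Its constant term is $4\epsilon^2-\ell/(2H)\geqslant3\epsilon^2$, and the absolute values of its coefficients sum to at most $2\ell H^\ell$. So the average of $G(r\theta-y)$ over $[0,R]$ is at least
$$3\epsilon^2-2\ell H^\ell/(\pi\kappa R)\geqslant2\epsilon^2.$$
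As $G\leqslant4\epsilon^2H^\ell$, it is positive for the stated proportion of $r$. Where $G(z)>0$ we have $2\langle z_i\rangle\leqslant|\sin\pi z_i|<2\epsilon$ for all $i$. ∎

Let $m_1\leqslant m_2\leqslant\cdots$ be positive integers tending to infinity, to be chosen later. Let $1/\delta_0$ be a sufficiently large absolute integer. For each *level* $j\geqslant1$ define
$$N_j=\delta_{j-1}^{-2},\qquad\Lambda_j=(m_jN_j)^{m_j},\qquad\eta_j=\Lambda_j^{-230},\qquad\delta_j=\Lambda_j^{-240}.$$
Note that $N_j$ is determined before $m_j$ is chosen, and that
$$\delta_{j+1}\leqslant\sum_{i>j}4/N_i\leqslant\delta_j/4.\tag{4.1}$$
When one level is under discussion we drop the subscript. Its *codes* are the numbers $c_k=(k+3Nk^2)N^{-4}$, for $k=0,\dots,N$.

**Definition 3.** A point $u>0$ has *tag* $k$ at a given level if $\langle u/\eta-c_k\rangle$ and $\langle(\log u)/\eta-c_k\rangle$ are both at most $N^{-5}$. The tag is *firm* if both are at most $2N^{-6}$.

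A point has at most one tag at each level. We use two further properties.

**(T1)** If $u\geqslant1/2$ has firm tag $k$, every point within $\delta$ of $u$ has tag $k$.

**(T2)** Let $u,u',v,v'$ have tags $k,k',l,l'$ at one level, with $k\ne k'$. If $u-u'=v-v'$ or $u/u'=v/v'$, then $k=l$.

Property (T1) holds because $3\delta/\eta\leqslant N^{-6}$. For (T2), consider $c_k-c_{k'}-c_l+c_{l'}$. It is a multiple of $N^{-4}$, has absolute value at most $8/N$, and lies within $4N^{-5}$ of an integer. It is therefore zero. Multiplying by $N^4$ and reducing modulo $3N$ gives $k-k'=l-l'$. Then $k^2-k'^2=l^2-l'^2$, so $k+k'=l+l'$ and $k=l$.

Put $\kappa=\Lambda^{-70}$. Call a list of at most $m$ pairs $(v_i,d_i)\in[\frac12,1]\times[-1,1]$ *free* if
$$\Big|\sum_i(a_id_i+a_i'd_i/v_i)\Big|\geqslant\kappa\tag{4.2}$$
for every nonzero integer vector $(a_i,a_i')_i$ with entries at most $2mN^{12}$ in absolute value. There are at most $\Lambda^{26}$ such vectors.

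**Lemma 6.** *(a) Given a free list and any $k_i\in\{0,\dots,N\}$, there is $t\in[0,N^{-2}]$ such that each $v_i+td_i$ has firm tag $k_i$.*

*(b) For each $w\in[0.55,0.95]$ and each $k$, the points within $1/N$ of $w$ that have firm tag $k$ form a set of measure at least $N^{-26}$.*

*Proof.* (a) Let the list have $p$ pairs. Apply Lemma 5 with $\ell=2p$ and
$$\theta=(d_i,\ d_i/v_i)_i,\qquad y=\big(c_{k_i}-v_i/\eta,\ c_{k_i}-(\log v_i)/\eta\big)_i,$$
taking $\epsilon=N^{-6}$, $H=2pN^{12}$ and $R=\Lambda^{109}$. This is allowed because $H^{2p+1}\leqslant\Lambda^{39}=\kappa R$. For $r$ as in that lemma, put $t=\eta r\leqslant N^{-2}$. The error in linearizing the logarithm is
$$\eta^{-1}\big|\log(v_i+td_i)-\log v_i-td_i/v_i\big|\leqslant4\eta R^2\leqslant N^{-6},$$
so the tags are firm.

(b) The $v\in[\frac12,1]$ for which the single pair $(v,1)$ is not free have measure at most $2\kappa\Lambda^{26}\leqslant1/(4N)$. So $(v,1)$ is free for a set of $v\in[w-1/(2N),w]$ of measure at least $1/(4N)$. For each such $v$, the proof of (a) shows that $v+t$ has firm tag $k$ for a proportion at least $N^{-24}/8$ of the $t\in[0,\eta R]$. By Fubini's theorem, one value of $t$ works for a set of $v$ of measure at least $N^{-25}/32\geqslant N^{-26}$. ∎

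For each $k$ with $k/N\in[0.55,0.95]$, fix a point within $1/N$ of $k/N$ that has firm tag $k$. These points are the *markers* of the level. Their tags are distinct and nonzero. For affine maps $T$, write $\|T\|=\sup_{[0,1]}|T|$.

**Lemma 7.** *Fix a level and $i_0\leqslant p\leqslant m$. Let $u_1,\dots,u_p$ be independent random points of $[0.6,0.9]$ with densities at most $N$. Outside an event of probability at most $N^{-m}$, the following holds. For every affine $T$ with $\|T-\mathrm{id}\|\leqslant1/100$ and all $k_i\in\{0,\dots,N\}$, there is an affine $T'$ with $\|T'-T\|\leqslant4/N$ such that $T'u_{i_0}$ is a marker and $T'u_i$ has firm tag $k_i$ for all $i\ne i_0$.*

*Proof.* For a marker $w$ and a slope $s\in[\frac12,\frac32]\cap N^{-1}\mathbb Z$, put $d_i=u_i-u_{i_0}$ and $v_i=w+sd_i$, for $i\ne i_0$. The exceptional event is that, for some $(w,s)$, all the $v_i$ lie in $[\frac12,1]$ but the list is not free.

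Fix $(w,s)$ and an integer vector in (4.2). Choose $i$ with $(a_i,a_i')\ne0$, and condition on all the points except $u_i$. Let $e$ be the sum of the other terms in (4.2). If (4.2) fails and $v_i\in[\frac12,1]$, multiplication by $v_i$ gives
$$\big|a_is\,d_i^2+(a_iw+a_i'+es)\,d_i+ew\big|<\kappa.$$
This polynomial in $d_i$ has a coefficient of absolute value at least $1/6$. That is clear if $a_i\ne0$ or $|e|\geqslant1/3$, and otherwise $|a_i'+es|\geqslant1/2$.

Suppose the inequality holds on a subset of $[-1,1]$ of measure $\mu>0$. That subset contains three points at mutual distances at least $\mu/3$, and Lagrange interpolation bounds all the coefficients by $C\kappa/\mu^2$. Thus $\mu\leqslant C\sqrt\kappa$, with $C$ absolute. Summing over $(w,s)$ and the integer vectors, the exceptional probability is at most
$$2N^2\cdot\Lambda^{26}\cdot CN\Lambda^{-35}\leqslant N^{-m}.$$

Given $T$, choose $w$ within $2/N$ of $Tu_{i_0}$, and $s$ within $1/N$ of the slope of $T$. Then all the $v_i$ lie in $[\frac12,1]$, so the list is free off the exceptional event. Take $t$ from Lemma 6(a) and put $T'u=w+(s+t)(u-u_{i_0})$. ∎

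We can now define the kernel. Let $A_j$ be the set of points of $[\frac12,1]$ that have tag 0 at each of the levels $1,\dots,j$. A *cell* of level $j$ is an interval $I=(w-\delta_j,w+\delta_j)$, centered at a marker $w$ of level $j$ and contained in $A_{j-1}$. At level $j$ its points have the nonzero tag of $w$, while points of cells of higher level have tag 0. So distinct cells are disjoint.

Given heights $1\geqslant\lambda_1\geqslant\lambda_2\geqslant\cdots>0$ tending to zero, put
$$\phi_I(u)=\lambda_j\big(1-|u-w|/\delta_j\big)_+,\qquad\Phi=\sum_I\phi_I .$$
Write $\Phi_{\leqslant j}$ and $\Phi_{>j}$ for the sums over the indicated levels. The function $\Phi$ is the uniform limit of the $\Phi_{\leqslant j}$, so it is continuous. It is supported on $[\frac12,1]$, and $0<\int\Phi<1$.

**Lemma 8.** *The graphs of the location class of $\Phi$ have polynomial discrimination, and so do the graphs of its scale class.*

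*Proof.* Let $S$ range over the translations $z\mapsto z-t$, or over the dilations $z\mapsto z/h$. Fix points $(z_l,y_l)$, $l\leqslant\nu$. We may assume that every $y_l>0$. We must count the patterns $\{l:\Phi(Sz_l)\geqslant y_l\}$.

Above the axis, the graph of a tent is an intersection of two half-planes. So all tents together, of any position, width and height, give $O(\nu^4)$ patterns. This accounts for every $S$ for which the points $Sz_l$ meet at most one cell.

Otherwise, list the cells they meet as $I_1,\dots,I_r$, in nondecreasing order of level. Choose $i,i'$ with $Sz_i\in I_{r-1}$ and $Sz_{i'}\in I_r$. We claim that the pair $(i,i')$ determines $I=I_{r-1}$.

Suppose a second map $S'$ of the same kind gives the same pair, with the cell $J$ in the role of $I$. By symmetry, assume that the level $j$ of $I$ is at most that of $J$. The four points $Sz_i,Sz_{i'},S'z_i,S'z_{i'}$ lie in cells of level at least $j$, so all have tags at level $j$. The first tag is nonzero and differs from the second. By (T2) it equals the third, so $J=I$.

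Every cell met, except possibly $I_r$, has level at most $j$. Hence
$$\Phi(Sz_l)=\max\{\Phi_{\leqslant j}(Sz_l),\ \phi_{I_r}(Sz_l)\}\quad\text{for all }l.$$
The second function is a tent, and it remains to count the patterns of the first.

The condition $Sz_i\in I$ confines the parameter of $S$ to an interval. As the parameter runs through it, $Sz_l$ moves monotonically. If its path meets $[\frac12,1]$, that path is a translate of $I$ or a dilate of $I$ by a factor at most 2. It therefore meets at most three cells of level at most $j$. So $\Phi_{\leqslant j}(Sz_l)\geqslant y_l$ holds on at most three parameter intervals, and $\Phi_{\leqslant j}$ gives at most $12\nu+1$ patterns for each pair $(i,i')$. The total is $O(\nu^2\cdot\nu\cdot\nu^4)$. ∎

For the lower bounds we add one assumption.

**(A3)** $g\equiv1$, and $f_X$ is bounded away from zero in a neighborhood of $x_0$. Also $h_n=c_0n^\gamma$, where $c_0>0$ and $-1<\gamma<0$, and $\tau\in(0,1)$ is fixed.

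Write $M_n=nh_n$ and
$$D_n^*(L)=\sup\{D_n^L(x,h):|x-x_0|+|h-h_n|\leqslant\tau h_n\}.$$
If $Tu=t+su$ and $\|T-\mathrm{id}\|\leqslant1/100$, put $h=h_n/s$ and $x=x_0-th$. Then
$$T\Big(\frac{\cdot-x_0}{h_n}\Big)=\frac{\cdot-x}{h},\qquad|x-x_0|+|h-h_n|\leqslant4\|T-\mathrm{id}\|\,h_n.\tag{4.3}$$

**Lemma 9.** *Assume (A1) and (A3). For large $n$ define $j=j(n)$ by $m_j<M_n\leqslant m_{j+1}$. With probability 1, for all large $n$ that satisfy $N_j^{52}\leqslant M_n$,*
$$D_n^*(\Phi)\geqslant cN_j^{-26}\lambda_{j+m_{j+1}}-C(\log n/M_n)^{1/2}.$$

*Proof.* (a) Choice of observations. Put $B_0=\{3/4\}$. Given $B_{i-1}$, fix one of its points, and let $B_i$ be the set of points within $1/N_i$ of it that have firm tag 0 at level $i$. By Lemma 6(b) and (4.1), $B_i\subset[0.6,0.9]$ and $|B_i|\geqslant N_i^{-26}$ for $i\geqslant1$. By (T1), (4.1) and induction, every point within $\delta_i$ of $B_i$ lies in $A_i$.

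Let $p=\lceil cN_j^{-26}M_n\rceil$, with $c$ small, so that $p\leqslant m_{j+1}$. Let $u_1,\dots,u_p$ be the first $p$ terms of the infinite sequence $(X_i-x_0)/h_n$ that fall in $B_j$. By the binomial Chernoff bound, they are among its first $n$ terms, except with probability $\exp(-cM_n^{1/2})$.

These points are independent, with density at most $CN_j^{26}\leqslant N_{j+1}$ for large $n$. Apply Lemma 7 at level $j+i$ with $i_0=i$, for each $i\leqslant p$. The exceptional probabilities sum to at most $2^{-M_n}$. By the Borel–Cantelli lemma, almost surely none of the exceptional events occurs for large $n$.

(b) Moving the observations into cells. Start from $T_0=\mathrm{id}$. For $i=1,\dots,p$, Lemma 7 supplies $T_i$ with $\|T_i-T_{i-1}\|\leqslant4/N_{j+i}$ such that, at level $j+i$, the point $T_iu_i$ is a marker and every other $T_iu_l$ has firm tag 0. By (4.1),
$$\|T_i-T_l\|\leqslant\delta_{j+l}/4\qquad(0\leqslant l\leqslant i\leqslant p).\tag{4.4}$$
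In particular, each $T_i$ is close enough to the identity for the next step.

Let $I$ be the open interval of radius $\delta_{j+i}$ about $T_iu_i$. For $l<i$, its points are within $\delta_{j+l}$ of $T_lu_i$. The case $l=0$ shows that $I\subset A_j$. The cases $1\leqslant l<i$, with (T1), then show that $I\subset A_{j+i-1}$. Thus $I$ is a cell, and (4.4) gives $\phi_I(T_pu_i)\geqslant\frac34\lambda_{j+i}$.

(c) The error. Let $(x,h)$ correspond to $T_p$ in (4.3). Then $|x-x_0|+|h-h_n|\leqslant\delta_jh_n=o(h_n)$. Since $\int\Phi_{>j}\leqslant\sum_{i>j}N_i\delta_i\leqslant2^{-M_n}$, part (b) gives
$$D_n^{\Phi_{>j}}(x,h)\geqslant cN_j^{-26}\lambda_{j+m_{j+1}}-C2^{-M_n}.\tag{4.5}$$
The function $\Phi_{\leqslant j}$ has total variation at most $4N_j\leqslant n$. Lemmas 1(c) and 2(b), with $\mathcal H_n=[h_n/2,2h_n]$, bound its contribution by $C(\log n/M_n)^{1/2}$. ∎

Two choices of the sequences $m_j$ and $\lambda_j$ give our main result.

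**Proposition 2.** *In each of the following cases there is a continuous probability density $K$, supported on $[-1,1]$, with the stated property. It is separately well-covered, and so satisfies both separate laws (2.1) under (A1) and (A2). The same $K$ serves for all $f_X,x_0,h_n,\tau$ that satisfy (A1) and (A3).*

*(a) Let $\psi$ be any positive function with $\psi(M)\to0$ as $M\to\infty$. With probability 1,*
$$D_n^*(K)\geqslant\psi(nh_n)\quad\text{for all large }n.$$

*(b) Let $0<a<1/2$. The modulus of continuity of $K$ is $O((\log\log1/\delta)^{-a})$, and with probability 1,*
$$D_n^*(K)\geqslant(nh_n)^{-a}(\log n)^{-1/2}\quad\text{for infinitely many }n.$$

*Proof.* Take $K=\Phi/\int\Phi$. It is separately well-covered by Lemmas 8 and 1(a). Since $\int\Phi<1$, it suffices to prove the lower bounds for $\Phi$.

(a) By enlarging $\psi$, assume that for large $M$ it is nonincreasing and at least $M^{-1/4}$. Once $N_j$ is known, choose a large $m_j>m_{j-1}$ with $\psi(m_j)\leqslant N_j^{-28}$. Then $m_j\geqslant N_j^{112}$, so Lemma 9 applies to all large $n$.

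Set $\lambda_i=1/N_j$, where $j\geqslant1$ is least with $i\leqslant j+m_{j+1}$. The first term in Lemma 9 is at least $cN_j^{-27}\geqslant cN_j\psi(M_n)$, and the second is $o(\psi(M_n))$. Hence $D_n^*(\Phi)/\psi(M_n)\to\infty$.

(b) Put $\omega_a(\delta)=(\log\log1/\delta)^{-a}$ and $\lambda_j=\omega_a(\delta_j)$. On $(0,\delta_0]$ the function $\omega_a$ increases and $\omega_a(\delta)/\delta$ decreases. Over a distance $\delta\leqslant\delta_0$, a tent of level $j$ therefore changes by at most
$$\lambda_j\min(1,\delta/\delta_j)\leqslant\omega_a(\delta).$$
Since $\Phi$ is the supremum of its tents, it obeys the same bound.

Choose the $m_i$ in blocks, starting with $m_1=1$. If they have been chosen through level $j$, take an integer $\mu\geqslant\exp\exp N_{j+1}$ and set $m_{j+1}=\dots=m_{j+\mu}=\mu$. The definitions give
$$\log(1/\delta_i)=240m_i\big(\log m_i+2\log(1/\delta_{i-1})\big)\leqslant720m_i^2\log(1/\delta_{i-1}).$$
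So $\log\log(1/\delta_{j+\mu})\leqslant4\mu\log\mu$, and $\lambda_{j+\mu}\geqslant(4\mu\log\mu)^{-a}$.

For every sufficiently late block there is an $n$ with $\mu/2\leqslant M_n\leqslant\mu$. For this $n$ we have $j(n)=j$ and $N_j\leqslant\log\log\mu$. Lemma 9 gives
$$D_n^*(\Phi)\geqslant c(\log\log n)^{-26}(M_n\log n)^{-a}-C(\log n/M_n)^{1/2}.$$
As $a<1/2$, the ratio of the right side to $M_n^{-a}(\log n)^{-1/2}$ tends to infinity. ∎

Suppose $\underline\gamma<\overline\gamma$ or $\underline\alpha<\overline\alpha$. Then $\mathcal H_n$ eventually contains $[(1-\tau)h_n,(1+\tau)h_n]$ for suitable $h_n$ and $\tau$. So $a\geqslant1/2$ in Proposition 1 is necessary as well as sufficient. For $a<1/2$ the exponent in $(nh)^{-a}$ is best possible; we do not determine the logarithmic factor.

The examples can be made uniformly close to the Epanechnikov kernel $K_0(u)=\frac34(1-u^2)_+$. The mixture $(1-\epsilon)K_0+\epsilon K$ has the same properties, because $K_0$ obeys the joint law and the ratios in the proof tend to infinity.

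The construction also shows that Proposition 1 reaches beyond the two-parameter covering hypothesis. Carry out (b) with $1/2\leqslant a<1$, so that $\Phi$ obeys the joint law. Along the $n$ used there, (4.5) gives $nhD_n^{\Phi_{>j}}(x,h)\geqslant M_n^{1-a-o(1)}$. If the location-scale class of $\Phi$ were well-covered, that of $\Phi_{>j}=\Phi-\Phi_{\leqslant j}$ would have covering numbers at most $(n/\epsilon)^W$. Theorem 1, applied for $h\leqslant1$ with $U=1$ and $\sigma^2=1/n$, would then bound the same quantity by $C\log n$, a contradiction.

Finally, without continuity even consistency can fail.

**Proposition 3.** *There is a Borel set $\Sigma\subset[\frac12,1]$ of measure zero such that the density $K=K_0+1_\Sigma$ is separately well-covered and satisfies (2.1) under (A1) and (A2). Under (A1) and (A3), $\liminf_nD_n^*(K)>0$ with probability 1.*

*Proof.* Take $m_j=j$. Let $\Sigma$ be the set of $u\in[\frac12,1]$ that, at every sufficiently high level $j$, have a tag $k$ with $|u-k/N_j|\leqslant6/N_j$.

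(a) The separate laws. Suppose that $u,u',v,v'\in\Sigma$, that $u\ne u'$, and that $u-u'=v-v'$ or $u/u'=v/v'$. At all high levels the tags of $u$ and $u'$ differ. By (T2), $|u-v|\leqslant12/N_j$ for all large $j$, so $u=v$.

Thus two distinct points lie in at most one translate of $\Sigma$, and in at most one dilate. Both families therefore have polynomial discrimination, and $K$ is separately well-covered by Lemma 1. Also $\Sigma$ is null, since a set of positive measure meets its small translates in sets of positive measure.

For fixed $h_n$, two observations almost surely lie in at most one set $x+h_n\Sigma$. A third observation falls in that set with probability zero. The same is true of the sets $x_n+h\Sigma$, for fixed $x_n$. So in either supremum in (2.1), the term $1_\Sigma$ changes $D_n$ by at most $2n^b/(nh)=o_U((nh)^{-1/2})$. Since $K_0$ satisfies (2.1), so does $K$.

(b) The joint error. Let $u_1,\dots,u_p$ be the first $p=\lceil cM_n\rceil\leqslant n$ terms of $(X_i-x_0)/h_n$ that fall in $[0.6,0.9]$. For small $c$ they are among the first $n$ terms, except with probability $e^{-cM_n}$. Their densities are bounded independently of $n$. The conclusion of Lemma 7, with $i_0=1$, holds at every level $j\geqslant n$, except with probability at most $2^{-n}$. Both exceptional probabilities are summable.

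Start from $T_{n-1}=\mathrm{id}$. For $j\geqslant n$ choose $T_j$ with $\|T_j-T_{j-1}\|\leqslant4/N_j$ such that, at level $j$, the point $T_ju_1$ is a marker and each other $T_ju_i$ has firm tag $\lfloor N_jT_{j-1}u_i\rfloor$. By (4.1), the maps converge to an affine $T$ with $\|T-T_j\|\leqslant\delta_j/4$ for all $j\geqslant n-1$. By (T1), every $Tu_i$ lies in $\Sigma$.

Let $(x,h)$ correspond to $T$ in (4.3). Then $|x-x_0|+|h-h_n|\leqslant\delta_{n-1}h_n$, and
$$D_n^K(x,h)\geqslant p/(nh)+D_n^{K_0}(x,h)\geqslant c-o(1).\qquad∎$$
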